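# Exact Metric Clustering to Minimize the Sum of Radii in $n^{O(\sqrt n)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the NP-hard problem of covering an $n$-point metric by at most $k$ balls, centered at input points, with minimum sum of radii. We solve it exactly and deterministically in $n^{O(\sqrt n)}$ time and polynomial space, for every metric, every $k$ and every aspect ratio. For the metric of a weighted planar graph on $n$ vertices we obtain $2^{O(n^{1/4}\log^2 n)}$ time. The first algorithm extends to the sum of the $\alpha$-th powers of the radii for any fixed $\alpha\ge1$, provided that costs can be compared exactly. It then takes $n^{O(n^\gamma)}$ time, where $\gamma=\max\{1/2,1-1/\alpha\}$. We also show that lowering any of the exponents $1/2$, $1/4$ and $\gamma$ by a constant would solve 3SAT with $M$ clauses in $2^{O(M^{1-\delta})}$ time for some $\delta>0$.

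**Keywords** Clustering · Exact algorithm · Subexponential time · Separators

## 1 Introduction

Running times that are exponential only in $\sqrt n$ usually come from planarity or low dimension, which provide small separators. A general metric has no such structure. For instance, $k$-center and $k$-median on $n$ points both contain the dominating set problem on arbitrary $n$-vertex graphs. In this paper we show that when the objective is the sum of radii, the optimal solution has small separators even though the input does not.

Let $d$ be a metric on a set $P$ of $n$ points. For $c\in P$ and $r\ge0$, let $B(c,r)=\{p\in P: d(c,p)\le r\}$. We use the terminology of Gibson et al. [10]. A *$\kappa$-cover* for $Q\subseteq P$ is a set of at most $\kappa$ such balls whose union contains $Q$, and its *cost* is the sum of their radii. The *$k$-cover problem* is the following.

> Given $(P,d)$ and an integer $1\le k\le n$, find a $k$-cover for $P$ of least cost.

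In the problem *with exponent* $\alpha\ge1$, a ball of radius $r$ costs $r^\alpha$ (see [2]). Unless an exponent is mentioned, $\alpha=1$.

The approximability of the problem is now well understood. Constant factors were obtained in [4, 5] and a quasi-polynomial time approximation scheme in [10]. Grandoni, Gupta and Yadav [12] recently gave a polynomial time scheme, and Feng et al. [7] gave a deterministic one that runs in $n^{O(\log(1/\epsilon))}$ time.

Efficient exact algorithms are known under restrictions. Gibson et al. [10] gave a randomized algorithm with running time $n^{O(\log n\log\Delta)}$, where the aspect ratio $\Delta$ is the largest interpoint distance divided by the smallest. Banerjee et al. [3] improved this to $n^{O(\log n\log\log n+\log\Delta)}$. Polynomial time suffices for fixed $k$, for Euclidean spaces of fixed dimension if costs can be compared [11], for graphs of bounded treewidth [6], and for perturbation-stable instances [17].

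Gibson et al. asked what is possible when $\Delta$ is unrestricted. They proved that the problem is then NP-hard, even in planar and in doubling metrics [10]. The hard instances have exponential aspect ratio, and on them the general algorithms above do no better than the $n^{O(k)}$ exhaustive search. In terms of $n$ alone, dynamic programming over subsets takes $2^n n^{O(1)}$ time. We know of no earlier bound $2^{O(n^c)}$ with $c<1$ for general metrics. For comparison, Fomin et al. [8] solve metric $k$-median in $1.89^n n^{O(1)}$ time.

### Our Results

Our main result is a deterministic algorithm that solves the $k$-cover problem in $n^{O(\sqrt n)}$ time and polynomial space, with no assumption on the metric, on $k$ or on $\Delta$. For any fixed exponent $\alpha\ge1$, the running time is $n^{O(n^\gamma)}$, where

$$\gamma=\max\{1/2,\;1-1/\alpha\}.$$

In particular, the sum of squared radii can also be minimized in $n^{O(\sqrt n)}$ time. Throughout, distances are rational and we omit factors polynomial in the input length. For non-integer $\alpha$, we assume that the costs of two sets of balls can be compared in polynomial time.

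We follow the plan of [10]: split the points, guess the optimal balls that are cut, and recurse. The difficulty is that balls of many different scales may touch one small region. However, the smallest $j$ of these balls can be merged into one, and the balls saved can be reused, with radius zero, at no cost. Every much larger ball must therefore contain more than $j$ points that no other ball covers. Summing over $j$ shows that only $O(\sqrt n)$ such balls exist. The closest earlier argument is the merge-and-split exchange of Ravichandran and Reyzin [17]. There, a stability assumption makes it profitable to split one point off a cluster. Our exchange dissolves a whole cluster and applies to every instance.

Our second result is an algorithm with running time $2^{O(n^{1/4}\log^2n)}$ when $P$ is the vertex set of a weighted planar graph and $\alpha=1$. Thus the square root given by optimality can be composed with the one given by planarity. The proof rests on a structural fact valid in every metric: once $O(\sqrt n)$ balls of an optimal cover are set aside, the others have total "angular size" $O(\log n)$ as seen from any point. We combine this with Voronoi separators in the style of Marx and Pilipczuk [16].

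Finally, we give reductions with matching exponents. An $n^{o(\sqrt n)}$ algorithm, even for metrics of constant doubling dimension, would decide CNF formulas with $N$ variables and $O(N^2/\log^2N)$ clauses of arbitrary width in $2^{o(N)}$ time. Lowering any of the exponents $1/2$, $1/4$ and $\gamma$ by a constant would solve 3SAT with $M$ clauses in $2^{O(M^{1-\delta})}$ time. We do not phrase these as lower bounds under the Exponential Time Hypothesis, since a refutation of that hypothesis has recently been reported (see [7, Sect. 1.3]). They are unconditional implications, and they do not by themselves exclude faster algorithms.

Section 2 treats general metrics and Sect. 3 planar metrics. The reductions are in Sects. 4 and 5, and Sect. 6 lists open questions. Logarithms are to base 2.

## 2 Algorithm for General Metrics

Fix $\alpha\ge1$. Hidden constants may depend on $\alpha$. A ball $B(c,r)$ is *canonical* if $r=d(c,p)$ for some $p\in P$. There are at most $n^2$ canonical balls, and optimal covers use no others.

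Let $S$ be a cover for $Q$. A *private point* of $B\in S$ is a point of $Q$ that lies in $B$ and in no other ball of $S$. We call $S$ a *reduced cover* for $Q$ if it is an optimal $\kappa$-cover for some $\kappa$ and each of its balls has a private point. Every optimal cover contains a reduced one. A reduced cover has at most $|Q|$ balls, and none of them contains another.

We will often use that a ball of radius $r$ meeting $B(x,\rho)$ is contained in $B(x,\rho+2r)$. The following observation is standard [7, 10, 17].

**Lemma 1** *The balls of an optimal cover that are contained in $B(x,\rho)$ have total cost at most $\rho^\alpha$.*

*Proof* Otherwise, replacing them by $B(x,\rho)$ lowers the cost without increasing the number of balls. □

The next lemma is the source of the square root.

**Lemma 2** *Let $S$ be a reduced cover for a set of at most $m$ points, and let $x\in P$ and $R>0$. At most $\sqrt{2m}+13^\alpha$ balls of $S$ have radius at least $R$ and meet $B(x,3R)$.*

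*Proof* Let these balls be $B_1,\dots,B_s$, with radii $r_1\le\dots\le r_s$. Let $q=\lfloor13^\alpha\rfloor$, assume $s>q$, and fix $1\le j\le s-q$.

First, $r_{j+q}>5r_j$. Otherwise $B_j,\dots,B_{j+q}$ lie in $B(x,13r_j)$ and cost at least $(q+1)r_j^\alpha>(13r_j)^\alpha$, contrary to Lemma 1.

Suppose that $B_{j+q}$ has at most $j$ private points. Remove the $j+1$ balls $B_1,\dots,B_j,B_{j+q}$. Add the ball $B(x,5r_j)$, which contains $B_1,\dots,B_j$, and add a ball of radius zero at each private point of $B_{j+q}$. The result is a cover with at most $|S|$ balls. It is cheaper than $S$ because $5r_j<r_{j+q}$, a contradiction.

So $B_{j+q}$ has more than $j$ private points. Different balls have disjoint sets of private points, and hence $m\ge\sum_{j=1}^{s-q}j\ge(s-q)^2/2$. □

To make the depth of the recursion independent of $\Delta$, we split by cardinality. We use the region growing technique of Leighton and Rao [13].

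**Lemma 3** *Let $Q\subseteq P$ have $m\ge4$ points, and let $\ell=\lfloor\log m\rfloor+2$. In polynomial time we can find $x\in Q$, $R>0$ and $A\subseteq Q\cap B(x,2R)$ such that $|A|\ge m/6$ and at least $m/3$ points of $Q$ are at distance more than $R/\ell$ from $A$.*

*Proof* Let $B(x,R)$ be a ball of least radius that is centered in $Q$ and contains at least $m/3$ points of $Q$. Then $R>0$. Put $\delta=R/\ell$, $Y=Q$ and $A=\emptyset$.

While $|Q\setminus Y|<m/3$, do the following. Pick $y\in Y\cap B(x,R)$, which exists by the choice of $x$ and $R$. Let $j\ge0$ be the least integer with

$$|Y\cap B(y,(j+1)\delta)|\le2\,|Y\cap B(y,j\delta)|.$$

Add $Y\cap B(y,j\delta)$ to $A$, and delete $B(y,(j+1)\delta)$ from $Y$.

The minimality of $j$ gives $2^j\le m$, so $(j+1)\delta<R$. Thus $A\subseteq B(x,2R)$, and each step deletes fewer than $m/3$ points. At the end, between $m/3$ and $2m/3$ points have been deleted, and at least half of them are in $A$. Every point left in $Y$ is at distance more than $\delta$ from $A$. □

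Keep this notation, and let $h(p)=d(p,A)$ for $p\in P$. For $\theta\in[0,\delta]$, let

$$Q_\theta=\{p\in Q:h(p)\le\theta\}.$$

Both $Q_\theta$ and $Q\setminus Q_\theta$ have at most $5m/6$ points. A ball is *cut* by $\theta$ if it meets both sets. Every cut ball meets $B(x,3R)$. Since $h$ is 1-Lipschitz, a uniformly random $\theta\in[0,\delta]$ satisfies

$$\Pr[\text{a given ball of radius } r \text{ is cut}]\le 2\ell r/R. \tag{1}$$

For $\alpha=1$ this is already enough. The optimal balls of radius less than $R$ that meet $B(x,3R)$ have total radius at most $5R$, so some $\theta$ cuts at most $10\ell$ of them. By Lemma 2, only $O(\sqrt m)$ balls are then cut in all, and we can try every possibility. For larger $\alpha$ more small balls are cut, and we describe them more economically.

**Lemma 4** *Let $|Q|=m\ge4$. In polynomial time we can compute a set $\Theta\subseteq[0,\delta]$ with the following property. For every reduced cover $S$ for a subset of $Q$, there is a $\theta\in\Theta$ such that the set of balls of $S$ cut by $\theta$ can be decoded in polynomial time from $Q$, $\theta$ and a string of at most*

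$$b(m)=\lceil c_\alpha\, m^\gamma\log(2n/m)\log n\rceil$$

*bits. Here $c_\alpha$ is a constant, and the decoder does not depend on $S$.*

*Proof* Let $\rho_i=R/2^i$ and $I=\lceil\log(4m\ell)\rceil$. A ball is *large* if its radius is at least $R$. It has *class $i$*, for $0\le i\le I$, if its radius lies in $[\rho_i/2,\rho_i)$. The remaining balls are *tiny*. Choose $\theta\in[0,\delta]$ uniformly. By (1), the probability that some tiny ball of $S$ is cut is at most $m\ell2^{-I}\le1/4$.

We encode the cut balls that are not tiny. The large ones are listed explicitly, which takes $O(\sqrt m\log n)$ bits by Lemma 2.

Let $n_i$ be the number of cut balls of class $i$. They are contained in the set

$$Z_i=\{p\in P:|h(p)-\theta|\le2\rho_i\},$$

which the decoder knows. Put $\beta=\max\{\alpha,2\}$, so that $\gamma=1-1/\beta$, and let $\mu_i=\min\{m,(10\cdot2^i)^\beta\}$. By Lemma 1 applied to $B(x,5R)$, at most $\mu_i$ balls of class $i$ in $S$ meet $B(x,3R)$. Therefore

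$$\mathbb E\,n_i\le2\ell2^{-i}\mu_i,\qquad \mathbb E\,|Z_i|\le4\ell2^{-i}n. \tag{2}$$

For each cut ball $B(c,r)$ of class $i$, fix a *witness*, that is, a point at distance exactly $r$ from $c$. We record the set of centers and the set of witnesses as subsets of $Z_i$. The centers are distinct because $S$ is reduced.

We must also say which witness belongs to each center $c$. It is one of the recorded witnesses in $B(c,\rho_i)$. Each of those belongs to a ball of class $i$ contained in $B(c,3\rho_i)$, so by Lemma 1 there are at most $6^\alpha$ of them. Hence $O(1)$ bits per center suffice.

To record a subset of $Z_i$, order $Z_i$ as in the input. Write the size of the subset, followed by the gaps between the positions of its consecutive elements. A gap $g$ takes $O(1+\log g)$ bits in a self-delimiting code. The gaps sum to at most $|Z_i|$, and $\log g\le\log(n/\mu_i)+g\mu_i/n$. So class $i$ takes

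$$O\bigl(\log n+n_i\log(2n/\mu_i)+|Z_i|\mu_i/n\bigr)$$

bits. By (2), and since $I=O(\sqrt m)$, the expected total length is

$$O\Bigl(\sqrt m\log n+\ell\sum_{i\ge0}2^{-i}\mu_i\log(2n/\mu_i)\Bigr).$$

Define the real number $i^*$ by $(10\cdot2^{i^*})^\beta=m$. The terms with $i\ge i^*$ sum to at most $20m^\gamma\log(2n/m)$. The term with $i=i^*-j$, where $j>0$, equals

$$10\,m^\gamma\,2^{-(\beta-1)j}\bigl(\log(2n/m)+\beta j\bigr).$$

As $\beta\ge2$, these terms also sum to $O(m^\gamma\log(2n/m))$. For a suitable $c_\alpha$, Markov's inequality shows that the length exceeds $b(m)$ with probability at most $1/2$. So some $\theta$ gives length at most $b(m)$ and cuts no tiny ball.

Finally, the sets $Q_\theta$ and $Z_i$ change only at the values $h(p)$ and $h(p)\pm2\rho_i$. Let $\Theta$ consist of $0$, $\delta$, those of these values that lie in $[0,\delta]$, and the midpoints between consecutive ones. □

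### The Recursive Algorithm

The procedure `Cover`$(Q)$ returns a table whose entry $\mathrm{best}(Q,\kappa)$, for $0\le\kappa\le k$, is a $\kappa$-cover for $Q$. An entry is undefined, with cost $\infty$, until a cover has been found for it. Centers always range over all of $P$.

**Algorithm 1** `Cover`$(Q)$

1. If $|Q|\le3$, fill the table by trying all sets of at most three canonical balls, and return it.
2. Apply Lemma 3 to $Q$ and compute $\Theta$.
3. For each $\theta\in\Theta$, and each string of at most $b(|Q|)$ bits that decodes to a set $C$ of balls:
   - (a) Let $Q_1$ and $Q_2$ consist of the points of $Q_\theta$ and of $Q\setminus Q_\theta$, respectively, that $C$ does not cover.
   - (b) Call `Cover`$(Q_1)$ and `Cover`$(Q_2)$.
   - (c) For all $\kappa_1+\kappa_2+|C|\le\kappa\le k$, replace $\mathrm{best}(Q,\kappa)$ by $C\cup\mathrm{best}(Q_1,\kappa_1)\cup\mathrm{best}(Q_2,\kappa_2)$ if the latter is cheaper.
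4. Return the table.

*Running Time* A call on $m$ points makes $2^{O(b(m))}$ recursive calls, with polynomial work for each string tried. At depth $j$ we have $m\le(5/6)^jn$. Since $y^\gamma\log(2/y)=O(y^{1/4})$ for $0<y\le1$, a call at depth $j$ has

$$b(m)=O\bigl((5/6)^{j/4}\,n^\gamma\log n\bigr).$$

These bounds form a geometric series, so the total time is $2^{O(n^\gamma\log n)}$. The depth is $O(\log n)$, and each level stores one string and a constant number of tables. The space is therefore polynomial.

*Correctness* Every defined entry is a $\kappa$-cover for $Q$. We prove optimality by induction on $|Q|$, the case $|Q|\le3$ being clear. Let $S$ be a reduced optimal $\kappa$-cover for $Q$. By Lemma 4, in some iteration $C$ is exactly the set of balls of $S$ cut by $\theta$. Each other ball of $S$ meets just one of $Q_\theta$ and $Q\setminus Q_\theta$. So $S\setminus C$ is the disjoint union of a cover $S_1$ for $Q_1$ and a cover $S_2$ for $Q_2$. By induction, $\mathrm{best}(Q_i,|S_i|)$ costs no more than $S_i$. Step 3(c) thus finds a $\kappa$-cover that costs no more than $S$.

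**Theorem 5** *There is a deterministic algorithm that, given any $n$-point metric and any $k$, finds an optimal $k$-cover in $n^{O(\sqrt n)}$ time and polynomial space. For every fixed exponent $\alpha\ge1$ it takes $n^{O(n^\gamma)}$ time, where $\gamma=\max\{1/2,1-1/\alpha\}$, assuming for non-integer $\alpha$ that costs can be compared in polynomial time.*

The same bounds hold if a given number of points may be left uncovered. An optimal solution is then an optimal cover for the subset that it covers, so Lemma 4 applies to it. One only adds the number of uncovered points as a second index of the table.

## 3 Algorithm for Planar Metrics

In this section $\alpha=1$, and $d$ is the shortest-path metric of a connected planar graph $G$ with vertex set $P$ and positive edge lengths. The graph is part of the input. For the analysis, fix a reduced optimal $k$-cover $S$ for $P$. Lemmas 6 and 7 do not use planarity.

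The *angular size* of a ball $B=B(c,r)$ seen from $x\in P$ is

$$\omega_x(B)=\frac{r}{d(x,c)+r},$$

with $\omega_x(B)=0$ if $r=0$. If $r>0$ and $B$ meets $B(x,a)$, then $d(x,c)+r\le a+2r$. Reading $r/0$ as $\infty$, we obtain

$$\min\{1,r/a\}\le\frac{3r}{a+2r}\le3\,\omega_x(B). \tag{3}$$

Let $t=\lceil\sqrt n\,\rceil$ and $\lambda=2+2\lceil\log(2tn)\rceil$.

**Lemma 6** *There is a set $T\subseteq S$ of at most $3t$ balls such that $\sum_{B\in S\setminus T}\omega_x(B)\le\lambda$ for every $x\in P$.*

*Proof* Assume $|S|>3t$, as otherwise $T=S$ will do. For distinct $B,B'\in S$, let $\sigma(B,B')>0$ be the least radius of a ball containing both. Let $\sigma(B)=\min_{B'\ne B}\sigma(B,B')$, and let $\rho$ be the $2t$-th smallest of the numbers $\sigma(B)$, counted with multiplicity. Let $T_1$ consist of the balls with $\sigma(B)<\rho$, and $T_2$ of the balls of radius greater than $2t\rho$. We take $T=T_1\cup T_2$. Clearly $|T_1|<2t$.

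To bound $|T_2|$, join $B$ and $B'$ by an edge when $\sigma(B,B')\le\rho$. This graph on $S$ has at least $2t$ non-isolated vertices, so it contains a forest with exactly $t$ edges and no isolated vertex. The balls of this forest are canonical and have diameter at most $2\rho$, so none is in $T_2$.

Consider a tree of the forest with $e$ edges. Its $e+1$ balls are covered by $e$ balls of radius $\rho$ whose intersection graph is connected. They can therefore be replaced by one ball of radius $2e\rho$. Doing this for every tree saves $t$ balls, and the new balls cost $2t\rho$ in total. If some ball of $T_2$ had at most $t$ private points, we could now replace it by balls of radius zero and obtain a cheaper $k$-cover. Hence $|T_2|\le n/t\le t$.

Now fix $x$. For $B=B(c,r)\in S\setminus T$, let $D(B)=d(x,c)+r$, so that $B\subseteq B(x,D(B))$. We sum $\omega_x(B)$ in three groups.

- At most one ball has $D(B)<\rho$, because two such balls would be in $T_1$. It contributes at most 1.
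- For $0\le j<\lceil\log(2tn)\rceil$, the balls with $2^j\rho\le D(B)<2^{j+1}\rho$ contribute at most 2, by Lemma 1.
- Each remaining ball has $D(B)\ge2tn\rho$ and $r\le2t\rho$, and contributes at most $1/n$.

The total is at most $\lambda$. □

We call the balls of $T$ *special* and the other balls of $S$ *ordinary*. Let `Thin` be the variant of Algorithm 1 in which $C$ ranges over all sets of at most $18\ell\lambda+2$ canonical balls. It runs in $n^{O(\log^3n)}$ time.

**Lemma 7** *If $S'\subseteq S$ covers $Q$ and has at most two special balls, then* `Thin`$(Q)$ *finds an $|S'|$-cover for $Q$ of cost at most $\mathrm{cost}(S')$.*

*Proof* Let $x$ and $R$ come from Lemma 3. By (1), and (3) with $a=3R$, a ball $B$ is cut with probability at most $18\ell\,\omega_x(B)$. By Lemma 6, some $\theta\in\Theta$ cuts at most $18\ell\lambda+2$ balls of $S'$. The induction used for Algorithm 1 now applies, with $S'$ in place of the optimal cover. Balls of $S'$ that miss $Q$ are discarded. □

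It remains to separate the special balls from each other. The next lemma is a variant of the Voronoi separators of [16]. We derive it from the theorem of Lipton and Tarjan [15]: a planar graph with $\nu$ vertices and nonnegative vertex weights has a set of at most $\sqrt{8\nu}$ vertices whose removal leaves components with at most $2/3$ of the total weight each. In a forest of rooted trees, a *root path* is the path from a vertex to the root of its tree.

**Lemma 8** *Let $F$ be a spanning forest of $G$ consisting of $s\ge3$ rooted trees. There are at most $48\sqrt s$ root paths such that, after their vertices are removed, each component of $G$ contains at most $2s/3$ roots.*

*Proof* By adding edges we may assume that $G$ is a plane triangulation. Call the edges outside $F$ *links*. Consider the connected subgraphs of $G$ that contain $F$ and in which each facial walk traverses links at most three times. The graph $G$ is one of them. Let $J$ be one with the fewest edges.

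Contracting $F$ in $J$ gives a connected plane multigraph on $s$ vertices whose faces have length at most 3. Suppose that one face has length at most 2. As $s\ge3$, its walk is neither empty nor a single edge traversed twice. So it contains a link with different faces on its two sides. Deleting this link keeps $J$ connected and creates a face with at most $2+3-2=3$ link traversals, contrary to the choice of $J$. Thus every face has length 3. By Euler's formula, $J$ has $3s-6$ links and $2s-4$ faces.

Let $J'$ consist of the links of $J$ and the root paths of their endpoints. It contains all roots, and $J$ is obtained from it by attaching pendant trees. So $J'$ also has $2s-4$ faces, each with three link traversals. Only roots can have degree 1 in $J'$. Between consecutive links, a facial walk therefore stays in one tree of $F$ and can turn back only at the root. Such a part of the walk lies in the root paths of its two ends. Hence the vertices of each face of $J'$ are covered by six root paths.

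The vertices of $J'$ are covered by fewer than $6s$ root paths. By removing from each path the vertices of the earlier ones, we partition them into fewer than $6s$ subpaths. Put a new vertex in each face of $J'$, adjacent to all vertices of that face, and then contract each subpath. We get a planar graph $H$ with fewer than $8s$ vertices. Weight each vertex of $H$ by the number of roots it contains, and take a Lipton–Tarjan separator. It has at most $8\sqrt s$ vertices. For each subpath in the separator, select a root path containing it. For each face in the separator, select its six root paths.

Suppose that a path of $G$ joins two roots and avoids the selected paths. Divide it at the vertices of $J'$. Each piece is an edge of $J'$, or runs through a face of $J'$ between two vertices of that face. Neither these faces nor the subpaths containing the ends of the pieces are in the separator. So the two roots are connected in $H$ after the separator is removed. The lemma follows. □

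The paths of Lemma 8 may cross many ordinary balls. We avoid this by surrounding each path with a cone.

For each $c\in P$, fix a shortest-path tree of $G$ rooted at $c$. A canonical ball $B(c,r)$ and a vertex $v$ determine a *ray* $\pi$, namely the path from $c$ to $v$ in this tree. Let $y_\pi$ be the last vertex of $\pi$ in $B(c,r)$, and let $\pi^+$ be the part of $\pi$ after $y_\pi$. If $x$ is the first vertex of $\pi^+$, the *cones* of the ray are the sets

$$K_\pi(\theta)=\bigcup_{u\in\pi^+}B\bigl(u,\theta\,d(x,u)\bigr),\qquad0\le\theta\le1.$$

If $\pi^+$ is empty, so are the cones. Every cone contains $\pi^+$. The cones of a ray are nested, so there are at most $n$ different ones, and they are easily listed.

A *split of order $s$* is a pair $(C,U)$. Here $C$ is any set of at most $48\sqrt s\,(14\lambda+1)$ canonical balls, and $U\subseteq P$ is formed as follows. Choose at most $48\sqrt s$ rays and one cone for each. Remove the rays from $G$, and order the remaining components by their first vertex in the input. Let $U$ be the union of the chosen cones and of a possibly empty interval of components. There are $n^{O(\sqrt s\log n)}$ splits of order $s$, and they can be enumerated in polynomial space.

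**Lemma 9** *Let $S'\subseteq S$ have $s\ge3$ special balls. There is a split $(C,U)$ of order $s$, with $C\subseteq S'$, such that:*

(i) *each of $U$ and $P\setminus U$ contains the centers of at most $2s/3$ special balls of $S'\setminus C$;*

(ii) *every point $p$ covered by $S'$ but not by $C$ lies in a ball of $S'\setminus C$ whose center is in $U$ if and only if $p\in U$.*

*Proof* In this proof, special and ordinary balls are those of $S'$. Let the special balls be $B(c_j,r_j)$ for $1\le j\le s$, and let

$$f(p)=\min_j\,\bigl(d(c_j,p)-r_j\bigr).$$

Assign $p$ to the *cell* of the least $j$ attaining the minimum. Then $c_j$ lies in cell $j$, since no ball of $S$ contains another. By the triangle inequality, every shortest path from $c_j$ to a point of cell $j$ stays in that cell. So the fixed shortest-path trees, restricted to the cells, form a spanning forest with roots $c_1,\dots,c_s$. Its root paths are rays of the special balls. Take the rays given by Lemma 8.

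*Cones avoid the special balls.* Let $\pi$ be a chosen ray with $\pi^+\ne\emptyset$, and let $x$ be the first vertex of $\pi^+$. Since $\pi$ lies in one cell, $f(u)=f(x)+d(x,u)>d(x,u)$ for all $u\in\pi^+$. The function $f$ is 1-Lipschitz, so it is positive on every cone of $\pi$. It is not positive at any point of a special ball.

*Choosing the cones.* Say that a ball *straddles* a set if it meets both the set and its complement. Choose $\theta\in[0,1]$ uniformly. Let $B$ be an ordinary ball of radius $r>0$ that meets $K_\pi(1)$, and let $\theta_0$ be least such that $B$ meets $K_\pi(\theta_0)$. There are $p\in B$ and $u\in\pi^+$ with $d(p,u)\le\theta_0d(x,u)$. Put $a=2d(x,u)$, so that $d(x,p)\le a$. We have $B\subseteq K_\pi(\theta)$ whenever $\theta\ge\theta_0+4r/a$. By (3),

$$\Pr[B\text{ straddles }K_\pi(\theta)]\le\min\{1,4r/a\}\le12\,\omega_x(B).$$

Balls of radius zero straddle nothing. By Lemma 6, we can therefore choose for each ray a cone that is straddled by at most $12\lambda$ ordinary balls.

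*Choosing $C$ and $U$.* For each chosen ray $\pi$, put into $C$ its special ball, the ordinary balls that straddle its cone, and the ordinary balls that contain $y_\pi$. A ball of the last kind has positive radius, because $y_\pi$ lies in a special ball and $S$ is reduced. Its angular size from $y_\pi$ is thus at least $1/2$, so there are at most $2\lambda$ such balls. Hence $C$ has the permitted size.

Each component left after the removal of the rays contains at most $2s/3$ roots. If all of them together contain at most $2s/3$ roots, take the empty interval. Otherwise, take one component with at least $s/3$ roots if there is one. If there is none, take the shortest prefix with at least $s/3$ roots. This defines $U$. The centers of the special balls outside $C$ lie on no ray and in no cone, so (i) holds.

*Proof of (ii).* Suppose first that $p$ lies in a special ball. Then $f(p)\le0$, so $p$ lies in the special ball of its own cell. That ball is not in $C$, so the cell contains no vertex of a chosen ray. Thus $p$ and the center of the ball are in the same component, and neither is in a cone.

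Otherwise, $p$ lies in an ordinary ball $B=B(b,r')\notin C$. If $B$ meets a chosen cone, it is contained in that cone, and both $p$ and $b$ are in $U$. So assume that $B$ misses all chosen cones. It suffices to show that a shortest path from $b$ to $p$ avoids the chosen rays.

Suppose that this path meets a chosen ray $\pi$, of the special ball $B(c,r)$, at a vertex $u$. Since $u\in B$, we have $u\notin\pi^+$. Since $p\notin B(c,r)$,

$$d(c,u)+d(u,p)>r\ge d(c,u)+d(u,y_\pi).$$

Therefore $d(b,y_\pi)<d(b,u)+d(u,p)\le r'$. So $B$ contains $y_\pi$ and belongs to $C$, a contradiction. □

### The Recursive Algorithm

We call the following procedure with $Q=P$ and $s=3t$.

**Algorithm 2** `Planar`$(Q,s)$

1. Initialize the table by calling `Thin`$(Q)$.
2. If $s\ge3$, then for each split $(C,U)$ of order $s$:
   - (a) Let $Q_1$ and $Q_2$ consist of the points of $Q\cap U$ and of $Q\setminus U$, respectively, that $C$ does not cover.
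   - (b) Call `Planar`$(Q_i,\lfloor2s/3\rfloor)$ for $i=1,2$.
   - (c) Update the table as in Step 3(c) of Algorithm 1.
3. Return the table.

*Running Time* The values of $\sqrt s$ decrease geometrically, starting from $O(n^{1/4})$. So there are $n^{O(n^{1/4}\log n)}$ calls, and each spends $n^{O(\log^3n)}$ time in Step 1. The total is $2^{O(n^{1/4}\log^2n)}$, and the space is polynomial.

*Correctness* We claim that if $S'\subseteq S$ covers $Q$ and has at most $s$ special balls, then `Planar`$(Q,s)$ finds an $|S'|$-cover of cost at most $\mathrm{cost}(S')$. If $S'$ has at most two special balls, this is Lemma 7. Otherwise, Step 2 tries the split of Lemma 9, because a split of smaller order is also a split of order $s$. Divide $S'\setminus C$ into the set $S_1$ of balls centered in $U$ and the set $S_2$ of the others. By (ii), $S_i$ covers $Q_i$. By (i), it has at most $\lfloor2s/3\rfloor$ special balls. The claim follows by induction on $s$, and we apply it with $S'=S$.

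**Theorem 10** *There is a deterministic algorithm that, given a connected planar graph on $n$ vertices with positive edge lengths and an integer $k$, finds a $k$-cover for its vertex set with minimum sum of radii in $2^{O(n^{1/4}\log^2n)}$ time and polynomial space.*

## 4 A Matching Reduction in Doubling Metrics

The NP-hardness proofs of [10] use geometrically increasing radii and attach more than $k$ auxiliary points to each of $k$ balls. The proof of Lemma 2 explains why such padding appears. We now show that $O(k^2)$ points can encode about $k\log k$ Boolean variables, even in constant doubling dimension. The use of many candidate centers per scale is due to Gadekar [9], and the two-valued distances to clauses appear in [7]. What we add is an auxiliary gadget of size $O(k)$ that is doubling and works for every fixed $\alpha$.

Fix $\alpha\ge1$ and let $D=\lceil\alpha\rceil$. Let $\Phi$ be a CNF formula with $N\ge2$ variables and $M\ge1$ clauses of any width. Let $k$ be least with $k\lfloor\log k\rfloor\ge N$, so that $k=\Theta(N/\log N)$. Divide the variables into $k$ nonempty groups of size at most $\log k$. Put $a=\lceil k^{1/D}\rceil$, and $s_l=2^la(k+M)$ for $1\le l\le k$. We build a weighted graph from the following *blocks*.

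- The block $E$ is a path with unit edges that has one vertex for each clause.
- The block $X_l$ is a path with unit edges that has one vertex for each of the at most $k$ assignments to group $l$.
- The block $W_l$ is a complete graph on $\{1,\dots,10a\}^D$, in which the edge $ww'$ has length $s_l\|w-w'\|_\infty/a$.

Join each $x\in X_l$ to every vertex of $W_l$ by an edge of length $s_l$. Join it also to every clause, by an edge of length $s_l$ if $x$ satisfies the clause and of length $s_l+1$ otherwise. The resulting metric has $M+O(k^2)$ points. The target cost is $\tau=\sum_ls_l^\alpha$.

A point of $W_l$ is at distance $s_l$ from each point of $X_l$. It is at distance at least $2s_l$ from each point outside $X_l\cup W_l$, and at least $2s_l+s_j$ from $X_j$ for $j\ne l$. Within $W_l$, the distance is $\min\{2s_l,\;s_l\|w-w'\|_\infty/a\}$.

**Lemma 11** *The metric has doubling dimension $O(D)$. That is, every ball of radius $r$ is covered by $2^{O(D)}$ balls of radius $r/2$.*

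*Proof* Each block has doubling dimension $O(D)$, since its metric is that of a path or is within a factor 5 of that of an $\ell_\infty$ grid. So consider a ball of radius $r$ that meets more than one block. If it meets $X_l\cup W_l$, then $s_l\le2r$. This happens for some $l$, so $M\le2r$.

The set $X_l\cup W_l$ lies within distance $3s_l$ of the first clause. Hence one ball of radius $r/2$ covers all these sets with $s_l\le r/6$. At most four indices satisfy $r/6<s_l\le2r$. Together with $E$, they give at most nine blocks, each of diameter at most $4r$. Each of these is covered by $2^{O(D)}$ balls of radius $r/2$. □

**Claim 12** *A $k$-cover of cost at most $\tau$ has, for every $l$, a ball of radius at least $s_l$ centered in $X_l$.*

*Proof* Suppose not, and let $l$ be the largest index that fails. For each $j>l$, fix a ball $B_j$ of radius at least $s_j$ centered in $X_j$. The budget that remains beyond $\sum_{j>l}s_j^\alpha$ is

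$$\sum_{j\le l}s_j^\alpha<2s_l^\alpha\le(2s_l)^\alpha.$$

No $B_j$ meets $W_l$, since it would then cost at least $(s_j+2s_l)^\alpha\ge s_j^\alpha+(2s_l)^\alpha$. The other balls have total cost less than $(2s_l)^\alpha$, and those centered in $X_l$ have radius less than $s_l$. So $W_l$ is covered by at most $k\le a^D$ balls centered in $W_l$. Write their radii as $2s_ly_i$, where $\sum_iy_i^\alpha<1$. The number of points of $W_l$ that they cover is at most

$$\sum_i(1+4ay_i)^D\le2^D\sum_i\bigl(1+(4a)^Dy_i^\alpha\bigr)<2^D\bigl(a^D+(4a)^D\bigr)\le(10a)^D=|W_l|,$$

a contradiction. □

By the claim, a $k$-cover of cost at most $\tau$ consists of balls $B(x_l,s_l)$ with $x_l\in X_l$, one for each $l$. Such a ball contains exactly $X_l$, $W_l$ and the clauses satisfied by $x_l$. So $k$ such balls form a cover if and only if $(x_1,\dots,x_k)$ satisfies $\Phi$.

The construction also shows that Lemma 2 is tight up to a constant factor. If $\Phi$ is the single clause containing all literals, then all $k=\Theta(\sqrt n)$ balls of an optimal cover contain the clause vertex.

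**Theorem 13** *Fix $\alpha\ge1$. Satisfiability of a CNF formula with $N$ variables and $M$ clauses reduces in polynomial time to the decision version of the $k$-cover problem with exponent $\alpha$, in a metric with $M+O(N^2/\log^2N)$ points and doubling dimension $O(\alpha)$. Hence an $n^{o(\sqrt n)}$ algorithm for such metrics would decide all formulas with $M=O(N^2/\log^2N)$ in $2^{o(N)}$ time.*

## 5 Reductions for Planar Metrics and for Large Exponents

Let $\Phi$ now be a 3-CNF formula with $M$ clauses.

For planar metrics we only need to count the points in known reductions. Lichtenstein [14] replaces each of the $O(M^2)$ crossings in a drawing of $\Phi$ by a gadget of constant size, and obtains an instance of *pn*-planar 3SAT of size $O(M^2)$. Gibson et al. [10, Sect. 4] turn such an instance, with $k$ variables and $m$ clauses, into an equivalent $k$-cover instance on a weighted planar graph with $k(k+3)+m$ vertices. The composition has $O(M^4)$ vertices.

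For an exponent $\alpha\ge2$ we go through dominating sets. Take a triangle for each variable, with two of its vertices representing the literals. Add a vertex for each clause, adjacent to its literals, and one more vertex adjacent to all literals. This connected graph has $O(M)$ edges. It has a dominating set with as many vertices as there are variables if and only if $\Phi$ is satisfiable.

We use the *stretching* operation (see [1]). It replaces a vertex $v$ by a path $v_1v_2v_3v_4$ and distributes the edges of $v$ between $v_1$ and $v_4$. This raises the domination number by exactly one. In one direction, if $v$ is in a dominating set, replace it by $v_1$ and $v_4$. If it is not, add $v_3$ or $v_2$, according as $v_1$ or $v_4$ is already dominated. In the other direction, a dominating set must meet the path. If it does so at least twice, replace those vertices by $v$. Otherwise it contains just $v_2$ or just $v_3$, the far end of the path is dominated from outside, and that one vertex can be dropped.

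By stretching, first make the maximum degree 3, keeping $O(M)$ edges. Then turn every edge into a path of length $L$, where $L\equiv1\pmod3$. We obtain a graph $H$ with $O(ML)$ vertices and an integer $k$ such that $H$ has a dominating set of size at most $k$ exactly when $\Phi$ is satisfiable. Choose $L=\Theta(M^{1/(\alpha-1)})$ large enough that $|V(H)|\le\frac23(L/2)^\alpha$.

**Claim 14** *For every integer $r\ge1$, every ball of radius $r$ in $H$ is dominated by at most $(2r^\alpha+1)/3$ vertices.*

*Proof* For $r=1$ take the center, and for $r>L/2$ take all of $H$. For $2\le r\le L/2$, take the vertices at distances $1,\dots,r-1$ from the center. At most one vertex of degree 3 is within distance $r-1$ of the center, so we have taken at most $3(r-1)$ vertices. Finally, $9(r-1)\le2r^2+1$, because $(2r-5)(r-2)\ge0$ for every integer $r$. □

Let $P$ consist of three copies of each vertex of $H$. Copies of the same vertex are at distance 1, and all other distances are inherited from $H$. A dominating set of size at most $k$ gives a $k$-cover of cost at most $k$.

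Conversely, take a $k$-cover $S$ of cost at most $k$, with integer radii. For each ball of positive radius, select the vertices given by Claim 14. A vertex whose copies lie in no such ball needs three balls of radius zero, and we select it too. The selected vertices dominate $H$, and their number is at most $(2\,\mathrm{cost}(S)+|S|)/3\le k$.

The instance has $O(ML)=O(M^{1/\gamma})$ points. For $1\le\alpha\le2$, Theorem 13 gives $O(M^2)=O(M^{1/\gamma})$ points. We have shown the following.

**Theorem 15** *3SAT with $M$ clauses reduces in polynomial time to the decision version of the $k$-cover problem*

(a) *with any fixed exponent $\alpha\ge1$, on $O(M^{1/\gamma})$ points;*

(b) *with exponent 1, on a weighted planar graph with $O(M^4)$ vertices.*

*Hence, for any $\epsilon>0$, a running time of $2^{O(n^{\gamma-\epsilon})}$ in Theorem 5 or of $2^{O(n^{1/4-\epsilon})}$ in Theorem 10 would solve 3SAT in $2^{O(M^{1-\delta})}$ time for some $\delta>0$, in the same model of computation.*

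## 6 Future Work

For planar metrics, the algorithm and the reduction differ by a factor of $\log^2n$ in the exponent. It would be interesting to close this gap, and to extend the fourth root to graphs with an excluded minor. Our exchange arguments rely on being able to cover any single point at no cost. They do not apply when centers are restricted to a separate set of servers, or when clusters have a minimum size, and we leave the exact complexity of those variants open.
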